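# The Price of Chunking: Tight Bias Bounds for Byzantine Robust Aggregation in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Byzantine robust aggregator estimates the mean of $n$ vectors in $\mathbb R^d$ after an $\epsilon$ fraction of them has been corrupted. To handle large $d$, implementations cut the coordinates into $c$ chunks. The HiDRA attack of Choudhary, Kolluri and Saxena forces bias $\Omega(\sigma\sqrt{\epsilon c})$ on one such design, a thresholded filter run separately on each chunk. Here $\sigma^2$ bounds the benign variance in every direction. Their result leaves open whether a better local rule, randomization, or communication between chunks repairs the defense.

We give an attack, MIRROR, that covers all three. Suppose the chunks interact arbitrarily, using $B$ bits each on average, and put $r=\min\{n,d\}$. When $\epsilon n\gtrsim \min\{B,d\}+\log 2r$, every such aggregator has bias
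$$\Omega\Big(\sigma\sqrt{\epsilon\,\min\{c,\ 1+r/(B+1)\}}\Big).$$
For $\epsilon\le 1/4$ we give an aggregator that matches this bound. The gap is a constant for fixed chunk size and $O(\log^3 d)$ for every chunk size.

## 1. Introduction

Distributed training averages vectors supplied by many workers, some of whom may be malicious. Robust aggregators limit the resulting *bias*, the distance between the output and the benign mean. Coordinate-wise rules such as the trimmed mean can have bias of order $\sigma\sqrt{\epsilon d}$. Spectral filtering achieves $O(\sigma\sqrt\epsilon)$ in every dimension [2].

For large models, filtering has been implemented on chunks of $m$ coordinates at a time [3]. The main theorem of Choudhary, Kolluri and Saxena [1] shows that this implementation has bias $\Omega(\sigma\sqrt{\epsilon c})$, where $c=d/m$. Their attack keeps the variance of each chunk just below the filter's threshold.

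That argument relies on the threshold and on the isolation of the chunks. A defender could change the rule, randomize it, or let the chunks share what they learn about suspicious workers. How much can any such repair achieve?

**Our work.** We determine the best bias available to a chunked aggregator that communicates $B$ bits per chunk. Table 1 compares the bounds.

*Table 1. Worst-case bias in units of $\sigma$, with $r=\min\{n,d\}$ and $\gamma=\min\{m,\log^6 2d\}$. Hypotheses are given in Section 4.*

| Result | Defenses | Bias |
|---|---|---|
| HiDRA [1] | Thresholded filter, isolated chunks | $\Omega(\sqrt{\epsilon c})$ |
| Theorem 1 | Every $B$-bit chunked aggregator | $\Omega\big(\sqrt{\epsilon\min\{c,1+r/(B+1)\}}\big)$ |
| Theorem 2 | An explicit $B$-bit chunked aggregator | $O\big(\sqrt{\epsilon\min\{c,1+\gamma r/(B+1)\}}\big)$ |

Take $m$ constant, as in [1], and $n\gtrsim d/\epsilon$. The optimal bias is then
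$$\Theta\Big(\sigma\sqrt{\epsilon\,\big(1+d/(B+1)\big)}\Big)\qquad\text{for every }B\ge0.$$
At $B=0$, this extends the HiDRA bound from one defense to all defenses. When $n<c$, no such extension is possible: the optimum at $B=0$ is $\Theta(\sigma\sqrt{\epsilon n})$.

**The bottleneck is communication.** In the regime of the last display, dimension-free bias requires $\Omega(d)$ bits per chunk, hence $\Omega(d^2)$ bits in total. This holds with unlimited local computation and any number of rounds.

**Our contribution.** The new ingredient is a construction in which corrupted vectors mirror benign ones. Each chunk sees pairs $u,-u$ and cannot tell which member of a pair is benign. An expander keeps the benign covariance bounded across chunks. Recovering the mean then amounts to estimating a weak correlation, to which an inequality of Hadar, Liu, Polyanskiy and Shayevitz [4] applies. The matching aggregator is assembled from known techniques, credited in Section 5.

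## 2. Background & Problem Setup

### 2.1 The Problem

We write $n$ vectors as the rows of $X\in\mathbb R^{n\times d}$, with empirical mean $\mu_X$ and covariance $\Sigma_X$. Let $f=\epsilon n$ be a positive integer. A pair $(X,Y)$ is *admissible* if $\|\Sigma_X\|\le\sigma^2$ and $Y$ differs from $X$ in at most $f$ rows. In that case $\operatorname{tr}\Sigma_X\le r\sigma^2$. The bias of a randomized aggregator $\mathcal A$ is
$$\sup_{(X,Y)\text{ admissible}}\ \mathbb E\,\|\mathcal A(Y)-\mu_X\|.$$
Vector norms are Euclidean, matrix norms are spectral, and logarithms have base 2.

### 2.2 Chunked Aggregation

Let $d=cm$. Processor $j\in[c]$ holds the $j$-th block $Y^{(j)}\in\mathbb R^{n\times m}$ and has a link to a coordinator, who holds no input. All parties share random coins.

Each bit sent is a function of what its sender has seen. The coins and the earlier bits on a link determine who speaks next on it and when it closes. For fixed coins, the possible transcripts $\Pi_j$ of link $j$ are therefore prefix-free. At the end, processor $j$ outputs its $m$ coordinates as a function of $Y^{(j)}$, $\Pi_j$ and the coins.

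We call this a **$B$-bit chunked aggregator** if $\sum_j|\Pi_j|\le cB$ in every execution. The defense attacked in [1] has $B=0$.

**Threat model.** The defender knows $\epsilon$, $\sigma$ and the attack distribution. The attacker knows the numerical parameters, but neither the algorithm nor its coins. The guarantees are worst-case over benign inputs.

## 3. Robust Aggregators

**Filtering.** For points $V_t$ and weights $w_t\ge0$, let $\mu_w$ be the weighted mean and put
$$M(w)=\sum_t w_t(V_t-\mu_w)(V_t-\mu_w)^\top,\qquad M(0)=0.$$
Since $v^\top M(w)v=\min_x\sum_tw_t(\langle V_t,v\rangle-x)^2$, the matrix $M(w)$ is monotone in $w$. We write $w(H)=\sum_{t\in H}w_t$.

A *filter step along $v$* [2] computes $\tau_t=\langle V_t-\mu_w,v\rangle^2$ and replaces $w_t$ by $w_t(1-\tau_t/\tau_{\max})$. The maximum is over points of positive weight, so each step zeroes a weight.

**The local rule.** The following variant needs no threshold and is essentially the CAF rule [5]. Processor $j$ starts with unit weights on its $n$ rows. It filters along a top eigenvector of $M(w)$ until $M(w)=0$ or the total weight drops below $n-2f$. Among the visited weights of total at least $n-2f$, it picks one minimizing $\|M(w)\|$ and sets $z_j=\mu_w$. We write $z=(z_1,\dots,z_c)$.

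## 4. The MIRROR Attack

Assume $\epsilon\le1/2$ and put
$$g=\lceil f/2\rceil,\qquad q=\lceil (n-f)/g\rceil,\qquad N=gq.$$
Then $g\le n-N\le f$ and $N\ge n/2$. Before shuffling, the attacker controls the last $n-N$ rows. Let $P=I-\mathbf 1\mathbf 1^\top/N$.

### 4.1 Warm up: Isolated Chunks

A single chunk is easy to bias by about $\sigma\sqrt\epsilon$. To add up these errors, we need one corrupted set for all chunks and a bound on the *full* benign covariance. The following set system provides both. Proofs of all lemmas are in Appendix A.

**Lemma 1.1.** *There are sets $D_1,\dots,D_c\subseteq[N]$ of size $g$ such that each index lies in at most $\lceil c/q\rceil$ of them, and their $N\times c$ incidence matrix $F$ satisfies $\|PF\|^2\le4g\lceil c/N\rceil$.*

The attack takes payloads $u_{jt}\in\mathbb R^s$, for $j\in[c]$, $t\in[g]$ and some $s\le m$. The first $s$ coordinates of each chunk are called *active*.

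> **Algorithm 1: MIRROR**
> 1. Form $W\in\mathbb R^{N\times d}$ by writing $u_{jt}$ in the active coordinates of chunk $j$, in the $t$-th row of $D_j$. All other entries are zero.
> 2. Let $X$ be $W$ followed by $n-N$ copies of the mean row of $W$.
> 3. Let $Y$ be $W$ followed by $n-N$ new rows. For $t\le g$, row $N+t$ holds $-u_{jt}$ in the active coordinates of each chunk $j$. All other new entries are zero.
> 4. Apply one uniformly random row permutation to both $X$ and $Y$.

At most $f$ rows differ, and $n\Sigma_X=W^\top PW$.

For $B=0$, take $s=1$ and $u_{jt}=\theta_j$, where the $\theta_j$ are independent uniform signs. Lemma 1.1 gives $\|\Sigma_X\|\le4g\lceil c/N\rceil/n$. The benign mean in chunk $j$ is $\theta_jg/N$.

Processor $j$ sees $g$ entries $+1$ and $g$ entries $-1$ in uniformly random positions, whatever $\theta_j$ is. Let $Z$ count the active output coordinates whose sign disagrees with $\theta$, taking $\operatorname{sign}(0)=1$. Then $\mathbb EZ=c/2$, and the error is at least $(g/N)\sqrt Z\ge gZ/(N\sqrt c)$. Rescale so that the covariance bound equals $\sigma^2$. Since $gn/N^2\ge\epsilon/2$ and $c/\lceil c/N\rceil\ge\min\{c,n/4\}$,
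$$\text{bias}\ \ge\ \frac{\sigma}{4}\sqrt{\frac{gn}{N^2}\cdot\frac{c}{\lceil c/N\rceil}}\ \ge\ \frac{\sigma}{12}\sqrt{\epsilon\min\{c,n\}}.\tag{1}$$

### 4.2 Vulnerability with Communication

The warm-up attack fails once a processor learns the position of one mirrored row. We therefore make each payload only weakly informative and hide several signs in each chunk. Set
$$s=\min\{m,\lfloor B\rfloor+1\},\qquad \rho=\sqrt{\frac{s}{6(B+1)}}.$$
Draw independent uniform $\theta_j\in\{\pm1\}^s$. Independently for each $(j,t)$, draw a sign $\eta_{jt}$ of mean $\rho$, and then draw
$$u_{jt}\sim\mathcal N(0,I_s)\quad\text{conditioned on}\quad\operatorname{sign}\langle\theta_j,u_{jt}\rangle=\eta_{jt}.\tag{2}$$
With $\kappa=\sqrt{2/\pi}$, we have $\mathbb E[u_{jt}\mid\theta]=\rho\kappa\,\theta_j/\sqrt s$ and $\mathbb E\|u_{jt}\|^2=s$. A payload multiplied by an independent uniform sign is exactly standard Gaussian.

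### 4.3 Theoretical Analysis

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let $\epsilon\le1/2$, and suppose that $B=0$ or*
$$\epsilon n\ge K\big(\min\{B,d\}+\log 2r\big).\tag{3}$$
*Then there is a distribution on admissible pairs under which every $B$-bit chunked aggregator has expected error*
$$\Omega\Big(\sigma\sqrt{\epsilon\,\min\{c,\ 1+r/(B+1)\}}\Big).$$
*The implied constant is absolute.*

Condition (3) holds for all $B$ once $n\ge2Kd/\epsilon$.

*Proof.* First let $Y$ have $f$ rows equal to $\sigma\epsilon^{-1/2}e_1$ and all other rows zero. Both $X=Y$ and $X=0$ are admissible, so a uniform choice between them forces expected error at least $\sigma\sqrt\epsilon/2$. This standard example settles the case $r\le B+1$. Inequality (1) settles $B=0$.

Now assume (3) and $r>B+1$. Then $B<d$, so $g\ge K(B+\log 2r)/2$. Run Algorithm 1 with the payloads (2). We use Lemmas 1.2 and 1.3, stated below. The first gives an event $\mathcal E$ of probability at least $0.99$ on which $\|\Sigma_X\|\le\sigma_0^2$. By rescaling, we may assume $\sigma=\sigma_0$. We may also fix the aggregator's coins.

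*Many signs are wrong.* Define $Z$ as in the warm-up. The binary entropy satisfies $H_2(x)\le\log(5/4)+2x\le1/3+2x$. Apply Fano's inequality to each of the $cs$ signs, and then Lemma 1.3:
$$\frac{cs}{3}+2\,\mathbb EZ\ \ge\ \sum_jH(\theta_j\mid Y^{(j)},\Pi_j)\ \ge\ cs-\rho^2cB.$$
Hence
$$\mathbb EZ\ge cs/3-cs/12=cs/4.\tag{4}$$

*Wrong signs cause bias.* On the active coordinates, $\mu_X=\alpha\theta+\zeta$, where
$$\alpha=\frac{g\rho\kappa}{N\sqrt s},\qquad \mathbb E\|\zeta\|^2\le\frac{cgs}{N^2}=\alpha^2cs\cdot\frac{6(B+1)}{\kappa^2g}.$$
For large $K$ this gives $\mathbb E\|\zeta\|\le\alpha\sqrt{cs}/100$. The error is at least $\alpha Z/\sqrt{cs}-\|\zeta\|$, and $Z\le cs$. Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\mathcal A(Y)-\mu_X\|\big]\ge\alpha\sqrt{cs}\,\Big(\frac14-\frac1{100}-\frac1{100}\Big).\tag{5}$$
The expected error conditioned on $\mathcal E$ is at least as large, and the conditioned pairs are admissible.

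*The size of the bias.* Substituting the parameters gives
$$\frac{\alpha^2cs}{\sigma_0^2}=\frac{\kappa^2}{6K_1}\cdot\frac{gn}{N^2}\cdot\frac{sc}{(B+1)(1+sc/N)}\ \ge\ \frac{\kappa^2\epsilon}{24K_1}\cdot\frac{\min\{sc,N\}}{B+1}.$$
Since $s\ge\min\{m,(B+1)/2\}$ and $N\ge n/2$, the last fraction is at least $\frac12\min\{c,r/(B+1)\}$. ∎

**Lemma 1.2.** *There is an absolute constant $K_1$ such that, if $g\ge\max\{s,\log r\}$, then with probability at least $0.99$,*
$$\|\Sigma_X\|\le\sigma_0^2:=K_1\,\frac gn\Big(1+\frac{sc}N\Big).$$

**Lemma 1.3.** *For every deterministic chunked aggregator and every $j$,*
$$I(\theta_j;\,Y^{(j)},\Pi_j)\le\rho^2\,\mathbb E|\Pi_j|.$$

The attack also survives a secret shuffle of the coordinates.

**Corollary.** *Assume $\epsilon\le1/2$ and (3). Even if the aggregator uses its coins to choose the partition into chunks of size $m$, its bias is $\Omega\big(\sigma\sqrt{\epsilon(1+\min\{c,n\}/(B+1))}\big)$.*

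*Proof.* By the two-point example, we may assume $\min\{c,n\}>B+1$. Use (2) with $s=1$ and $\rho^2=1/(6(B+1))$, and place the $c$ active columns at uniformly random distinct coordinates. For any partition, a given active column is the only one in its chunk with probability
$$\prod_{i=1}^{m-1}\Big(1-\frac{c-1}{d-i}\Big)\ge(1-1/m)^{m-1}\ge1/e.$$
Given the placement, Lemma 1.3 applies to each such column and its link. Summing over these columns replaces (4) by $\mathbb EZ\ge c/(3e)-c/12>0.03c$. Thus (5) holds with $0.03$ in place of $1/4$, and the same substitution finishes the proof. ∎

### 4.4 Is the Attack Optimal?

The aggregator below takes a parameter $k$ with $2\le k\le r$. Put
$$h=\sigma\sqrt{\epsilon r/d},\quad \Lambda=3k\sqrt{d/r}+6\sqrt{kd},\quad \lambda=100\pi\Lambda^2/k,\quad p=\lceil\log k\rceil.$$

> **Algorithm 2: Aggregation with $k$ buckets**
> 1. Compute $z$ by the local rule.
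> 2. Draw $k$ buckets, each of $\lfloor1/(4\epsilon)\rfloor$ independent uniform row indices. Let $\bar Y_t$ be the mean of bucket $t$.
> 3. Round each coordinate of $(\bar Y_t-z)/h$ to a neighboring integer, independently and without bias, to get $V_t$. Reset $V_t$ to zero if $\|V_t\|>200\sqrt d$.
> 4. Set $w=\mathbf 1$ and repeat the following round $p(2p+1)$ times.
>    - Put $A=\{t:w_t\ge1/4\}$ and $M=M(\mathbf 1_A)$.
>    - Draw $200p$ independent uniform vectors $\chi\in\{\pm1\}^d$.
>    - For each $v=M^p\chi$, filter along $v$ while $v^\top M(w)v>6\lambda\|v\|^2$.
> 5. Recompute $A$. Output $z+\frac h{|A|}\sum_{t\in A}V_t$, or $z$ if $A$ is empty.

In Lemmas 2.2–2.5, $\epsilon\le1/4$ and $(X,Y)$ is admissible.

**Lemma 2.1.** *Suppose $H$ contains at least two thirds of a set of points and $M(\mathbf 1_H)\preceq\lambda' I$. Call weights in $[0,1]$ safe if $\sum_{t\in H}(1-w_t)\le\sum_{t\notin H}(1-w_t)$. If $w$ is safe and $v^\top M(w)v>6\lambda'\|v\|^2$, then a filter step along $v$ keeps $w$ safe.*

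**Lemma 2.2.** *The local rule satisfies $\|z-\mu_X\|\le17\sigma\sqrt{\epsilon\min\{c,r\}}$.*

**Lemma 2.3.** *Let $\nu=(\mu_X-z)/h$. With probability $1-O(k^{-1/2})$, some $H\subseteq[k]$ of size at least $2k/3$ satisfies $\sum_{t\in H}(V_t-\nu)(V_t-\nu)^\top\preceq\lambda I$.*

**Lemma 2.4.** *With probability $1-O(1/k)$, the final set $A$ satisfies $\|M(\mathbf 1_A)\|\le288\lambda$.*

**Lemma 2.5.** *Algorithm 2 can be run as a $K_2\gamma k$-bit chunked aggregator, where $K_2$ is absolute and $\gamma=\min\{m,\log^6 2d\}$.*

**Theorem 2.** *For every $\epsilon\le1/4$ and $B\ge0$, some $B$-bit chunked aggregator has bias*
$$O\Big(\sigma\sqrt{\epsilon\,\min\{c,\ 1+\gamma r/(B+1)\}}\Big).$$

*Proof.* Suppose the events of Lemmas 2.3 and 2.4 hold. By Lemma 2.1, $H$ loses total weight at most $k/3$. At most $4k/9$ of its members fall below weight $1/4$, so $|A\cap H|\ge2k/9$.

By Cauchy–Schwarz, the mean over $A\cap H$ lies within $\sqrt{\lambda/|A\cap H|}$ of $\nu$. It also lies within $\sqrt{288\lambda/|A\cap H|}$ of the mean over $A$. The error is therefore
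$$O\big(h\sqrt{\lambda/k}\big)=O\big(\sigma\sqrt{\epsilon(1+r/k)}\big).$$
The events fail with probability $O(k^{-1/2})$. Since $\|\nu\|\le17\sqrt d$, the error never exceeds $217h\sqrt d=217\sigma\sqrt{\epsilon r}$. So the displayed bound also holds in expectation.

Choose $k=\min\{r,\lfloor B/(K_2\gamma)\rfloor\}$. If $k\ge2$, use whichever of Algorithm 2 and the local rule has the smaller guarantee. If $k<2$, then $r=O(1+\gamma r/(B+1))$ and the local rule suffices. ∎

## 5. Related Work

**Attacks on chunked defenses.** HiDRA [1] is the closest earlier result, and it identified the accumulation of bias across chunks. Its authors list randomized defenses as a direction for future work. Lower bounds for particular coordinate-wise rules are discussed in [3]. We know of no earlier lower bound for arbitrary chunked aggregators that interact.

**Fast strong aggregators.** Nearly linear-time algorithms appear in [6, 7], and RandEigen [8] was proposed in response to HiDRA. These methods combine information from all coordinates. Theorem 1 concerns how much must be combined and places no limit on running time. Online robust mean estimation [9] also processes coordinates in blocks, but the estimator may use all earlier blocks.

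**Communication lower bounds.** We use the inequality of [4], which builds on work of Liu, Cuff and Verdú. Correlation testing [10] and covariance estimation [11] have also been studied with coordinates split between parties. In those problems the target itself involves several parties. Here each processor could compute its part of the mean exactly if there were no corruption.

**Techniques in the upper bound.** Lemma 2.1 is the usual filtering invariant [2, 12], and Lemma 2.2 rests on the idea of [5]. Bucketing and the symmetrization argument come from median-of-means estimation [13, 7]. Statements like Lemma 2.3 appear in [7, 14]. The matrix-power potential in Lemma 2.4 follows [15].

## 6. Conclusion & Future Work

The dimension-dependent bias found by HiDRA affects every chunked aggregator with limited communication. Under (3) and for $\epsilon\le1/4$, Theorems 1 and 2 determine it up to a factor $O(\min\{\sqrt m,\log^3 2d\})$.

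Three questions remain. The first is whether the logarithmic gap for large chunks can be removed. The second is the optimal bias when $B>0$ and (3) fails. The third is the effect of a secret rotation, since our corollary covers only secret permutations. Our results are worst-case, and we have not measured the attack's effect on trained models.

## Appendix A. Complete Proofs

Besides textbook inequalities, we use five published results.

- **F1** [16, Corollary 1.3]. For every $q$, a finite connected bipartite graph has a $q$-fold cover whose new eigenvalues are bounded in absolute value by the spectral radius of its universal cover. For $K_{g,g}$ this radius is at most $2\sqrt g$.
- **F2** [17, Theorem 3.1]. Let an $n_1\times n_2$ matrix have independent $\mathcal N(0,1)$ entries on a fixed pattern and zeros elsewhere. If the pattern has at most $a$ entries per row and $b$ per column, the expected norm is $O\big(\sqrt a+\sqrt b+\sqrt{\log\min\{n_1,n_2\}}\big)$.
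- **F3** [4, Eq. (10)]. Two parties hold $a,b\in\{\pm1\}^g$, where the pairs $(a_t,b_t)$ are independent pairs of uniform signs with correlation $\rho$. Let $\Pi$ be the transcript of an interactive protocol with private randomness, and let $\mathsf P^\rho$ be the joint law. Then $D(\mathsf P^\rho_{b,\Pi}\,\|\,\mathsf P^0_{b,\Pi})\le\rho^2I(\Pi;a,b)$, with the information computed under $\mathsf P^\rho$.
- **F4** ([18] and semidefinite duality). For $G\succeq0$ there is a diagonal $\Delta\succeq G$ with $\operatorname{tr}\Delta\le\frac\pi2\max_{x\in\{\pm1\}^k}x^\top Gx$.
- **F5** [19]. For a fixed $x$ and $\ell$ independent uniform sign vectors $\chi$, the average of $\langle\chi,x\rangle^2$ lies in $[\frac12\|x\|^2,\frac32\|x\|^2]$ except with probability at most $2e^{-\ell/24}$.

**Proof of Lemma 1.1.** Take the cover of $K_{g,g}$ given by F1, and let $F_0$ be its $N\times N$ biadjacency matrix. The old eigenvalues are $\pm g$ and $0$. The singular value $g$ belongs to the constant vectors, so $\|PF_0\|\le2\sqrt g$.

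The $q$ columns above one vertex of $K_{g,g}$ partition the rows into sets of size $g$. List the columns one partition after another, repeat the list cyclically, and keep the first $c$. This uses at most $\lceil c/q\rceil$ partitions and at most $\lceil c/N\rceil$ copies of $F_0$. Squared spectral norms are subadditive under concatenation of columns, which gives the bound. ∎

**Proof of Lemma 1.2.** Condition on $\theta$. Then $\mathbb EW=\rho\kappa F\Theta$, where row $j$ of $\Theta$ is $\theta_j/\sqrt s$ placed in chunk $j$. These rows are orthonormal, so $\|P\,\mathbb EW\|\le2\sqrt{g\lceil c/N\rceil}$.

Rotate the active coordinates of each chunk so that $\theta_j/\sqrt s$ is the first basis vector. The payload entries are now independent, and the absolute value of each has the law of $|\mathcal N(0,1)|$. Multiplying them by independent uniform signs gives a Gaussian matrix $G$ with the same pattern. Symmetrization and F2 yield
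$$\mathbb E\|W-\mathbb EW\|\le2\,\mathbb E\|G\|=O\Big(\sqrt g+\sqrt{s\lceil c/q\rceil}+\sqrt{\log r}\Big).$$
We have $s\lceil c/q\rceil\le s+gsc/N$, and both $s$ and $\log r$ are at most $g$. Hence $\mathbb E\|PW\|=O\big(\sqrt{g(1+sc/N)}\big)$. The claim follows from Markov's inequality and $\|\Sigma_X\|=\|PW\|^2/n$. ∎

**Proof of Lemma 1.3.** Let $J_t$ be the unordered pair of positions to which the permutation sends the $t$-th row of $D_j$ and row $N+t$. Put $a_t=1$ if the benign row has the smaller position, and $a_t=-1$ otherwise. The payload at the smaller position is $y_t=a_tu_{jt}$. Thus $Y^{(j)}$ is a function of $J=(J_t)$ and $y=(y_t)$. Put
$$b_t=\operatorname{sign}\langle\theta_j,y_t\rangle=a_t\eta_{jt}.$$

Condition on $J$ and $\theta_j$, which are independent. Swapping the two positions in $J_t$ preserves the law of the permutation and flips only $a_t$. So $a$ is uniform, and $(a,b)$ has the distribution in F3.

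Given $(a,b)$, the vector $y$ is independent of the other blocks $Y^{(-j)}$. It is a standard Gaussian conditioned on having signs $b$. The conditional law of $Y^{(-j)}$ depends on $a$, but on neither $b$ nor $\theta_j$.

This defines a two-party protocol. Bob holds $b$, samples $y$ and plays processor $j$. Alice holds $a$, samples $Y^{(-j)}$ and plays everyone else. Their transcript is $\Pi_j$.

Let $\mathsf P_{\theta_j}$ be the law of $(y,\Pi_j)$, and let $\mathsf Q$ be its law when $a$ and $b$ are instead independent. Under $\mathsf Q$, the vector $y$ is standard Gaussian and independent of $Y^{(-j)}$. Hence $\mathsf Q$ does not depend on $\theta_j$.

By the rectangle property of protocols, the event $\Pi_j=\tau$ has the form $\{y\in S_\tau\}\cap\{Y^{(-j)}\in T_\tau\}$. Under both laws, therefore, $y$ given $(b,\tau)$ is a Gaussian conditioned on having signs $b$ and lying in $S_\tau$. Since $b$ is a function of $y$, the chain rule and F3 give
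$$D(\mathsf P_{\theta_j}\|\mathsf Q)=D(\mathsf P^\rho_{b,\Pi_j}\|\mathsf P^0_{b,\Pi_j})\le\rho^2\,\mathbb E\big[\,|\Pi_j|\ \big|\ J,\theta_j\big].$$
Here we used that the entropy of a prefix-free transcript is at most its expected length. Finally,
$$I(\theta_j;Y^{(j)},\Pi_j)\le I(\theta_j;y,\Pi_j\mid J)\le\mathbb E\,D(\mathsf P_{\theta_j}\|\mathsf Q)\le\rho^2\,\mathbb E|\Pi_j|.\qquad∎$$

**Proof of Lemma 2.1.** Safety and $|H|\ge2|H^c|$ imply $w(H)\ge2w(H^c)$. Take $\|v\|=1$ and let $S=\sum_tw_t\tau_t>6\lambda'$.

Let $\delta$ and $\delta'$ be the weighted means of $\langle V_t-\mu_w,v\rangle$ over $H$ and $H^c$, with $\delta'=0$ if $w(H^c)=0$. Then
$$w(H)\delta=-w(H^c)\delta',\qquad w(H)\delta^2+w(H^c)\delta'^2\le S.$$
The second summand is at least twice the first, so $w(H)\delta^2\le S/3$. By monotonicity of $M$,
$$\sum_{t\in H}w_t\tau_t\le\lambda'+w(H)\delta^2<S/2.$$
The step therefore removes less weight from $H$ than from $H^c$. ∎

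**Proof of Lemma 2.2.** Work in chunk $j$. Let $x_i,y_i$ be its benign and observed rows, $\mu$ its benign mean, and $\sigma_j^2$ the norm of its benign covariance. Apply Lemma 2.1 with $H$ a set of $n-f$ uncorrupted rows and $\lambda'=n\sigma_j^2$.

Safe weights have total at least $n-2f$. The process stays safe while $\|M(w)\|>6\lambda'$, and each step zeroes a weight. It must therefore visit safe weights with $\|M(w)\|\le6\lambda'$. The selected $w$ obeys the same norm bound and has $w(H)\ge n-3f\ge n/4$.

Let $\mu'$ be its weighted mean over $H$. By Cauchy–Schwarz,
$$w(H)\|\mu'-z_j\|=\Big\|\sum_{i\notin H}w_i(y_i-z_j)\Big\|\le\sigma_j\sqrt{6fn},$$
$$w(H)\|\mu'-\mu\|=\Big\|\sum_i\big(1-w_i\mathbf 1_H(i)\big)(x_i-\mu)\Big\|\le\sigma_j\sqrt{3fn}.$$
Hence $\|z_j-\mu\|\le17\sigma_j\sqrt\epsilon$. Sum the squares, using $\sum_j\sigma_j^2\le\min\{c\sigma^2,\operatorname{tr}\Sigma_X\}$. ∎

**Proof of Lemma 2.3.** Form $\tilde V_t$ from $X$ using the same $z$, buckets and rounding coins, without the reset. These vectors are independent and identically distributed with mean $\nu$.

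Each bucket has at least $1/(8\epsilon)$ rows, and rounding adds a diagonal covariance with entries at most $1/4$. So the covariance $\Gamma$ of $\tilde V_t$ satisfies $\|\Gamma\|\le9d/r$ and $\operatorname{tr}\Gamma\le9d$. Lemma 2.2 gives $\|\nu\|\le17\sqrt d$, and hence $\mathbb E\|\tilde V_t\|^2\le298d$.

Call $t$ bad if its bucket contains a corrupted row or $\|\tilde V_t\|>200\sqrt d$. These events are independent, each of probability at most $1/4+298/40000<0.26$. With probability $1-O(1/k)$, at most $0.3k$ indices are bad. All other indices have $V_t=\tilde V_t$.

Put $\xi_t=(\tilde V_t-\nu)\mathbf 1[\|\tilde V_t\|\le200\sqrt d]$ and
$$L=\max_{\|v\|=1}\sum_t|\langle\xi_t,v\rangle|=\max_{x\in\{\pm1\}^k}\Big\|\sum_tx_t\xi_t\Big\|.$$
Removing the truncation can only increase $L$. Symmetrization and contraction then give
$$\mathbb EL\le k\sqrt{\|\Gamma\|}+2\sqrt{k\operatorname{tr}\Gamma}\le\Lambda.$$

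Let $L_{-t}$ omit the $t$-th term, and let $v^*$ attain $L$. Then $0\le L-L_{-t}\le|\langle\xi_t,v^*\rangle|\le217\sqrt d$. The Efron–Stein inequality gives
$$\operatorname{Var}L\le\mathbb E\sum_t(L-L_{-t})^2\le217\sqrt d\,\Lambda.$$
By Chebyshev's inequality, $\Pr[L>2\Lambda]\le217\sqrt d/\Lambda\le37/\sqrt k$.

When $L\le2\Lambda$, F4 bounds the Gram matrix of the $\xi_t$ by a diagonal matrix of trace at most $2\pi\Lambda^2$. At most $k/50$ of its diagonal entries exceed $\lambda$. Delete those indices and the bad ones. At least $0.68k$ indices remain, and their Gram matrix has norm at most $\lambda$. They form the required $H$. ∎

**Proof of Lemma 2.4.** Consider a round that starts with matrix $M$ and ends with set $A'$ and matrix $M'=M(\mathbf 1_{A'})$. Monotonicity gives $M'\preceq M$ and $M'\preceq4M(w)$. Hence $v^\top M'v\le24\lambda\|v\|^2$ for every direction $v$ used in the round.

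Apply F5, conditionally on the past, to the vectors $M^p(V_i-V_t)$ and to an eigenbasis of the range of $M$. There are at most $k^2$ such vectors per round. A union bound over all rounds gives failure probability $O(1/k)$. For nonempty $A'$,
$$|A'|\,M'=\sum_{i<t\text{ in }A'}(V_i-V_t)(V_i-V_t)^\top.\tag{6}$$
Averaging over the directions $v$ therefore gives
$$\tfrac12\operatorname{tr}(M'M^{2p})\le36\lambda\operatorname{tr}M^{2p}.$$
This also holds when $A'$ is empty.

If $x$ is a unit eigenvector of $M'$ with eigenvalue $\beta$, Jensen's inequality gives $x^\top M^{2p}x\ge(x^\top Mx)^{2p}\ge\beta^{2p}$. Hence $\operatorname{tr}M'^{\,2p+1}\le\operatorname{tr}(M'M^{2p})$.

Let $S$ and $S'$ be the Schatten $(2p+1)$-norms of $M$ and $M'$. Since $M$ has rank at most $k\le2^p$, Hölder's inequality gives $\operatorname{tr}M^{2p}\le2S^{2p}$. Thus
$$S'^{\,2p+1}\le144\lambda S^{2p}.$$
So $S^{2p+1}$ at least halves in any round with $S\ge288\lambda$, and it never increases. Initially $S\le\operatorname{tr}M\le40000kd\le288k\lambda$. After $p(2p+1)$ rounds, $S\le288\lambda$. ∎

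**Proof of Lemma 2.5.** Steps 1 and 2 and the rounding need no communication. We give two implementations of the rest. Both cost bounds hold for every input $Y$.

*With $O(km)$ bits per processor.* Encode an integer $x$ by a prefix-free word of length $|x|+2$. The coordinator reads each $V_t$ bit by bit, preceding each bit with a continue-or-stop signal. It abandons the vector if it is incomplete after $202d$ bits. An abandoned vector has $\|V_t\|_1>200d$, so it would have been reset anyway. The coordinator then runs Step 4 alone, and announces $A$ and the reset indices. The total cost is $O(kd)$.

*With $O(k\log^62d)$ bits per processor.* Each processor sends its $k$ partial squared norms, capped at $40000d+1$. The coordinator announces the reset indices, and announces $A$ before each round and at the end.

The matrix $|A|M$ has integer entries. By (6), a processor can compute its part of $|A|Mv$ from the $k$ numbers $\langle V_t,v\rangle$. The coordinator obtains these by summing partial inner products, and sends them back. Filtering needs only these numbers and $\|v\|^2$, and it is unchanged when $v$ is rescaled. We may thus use $v=(|A|M)^p\chi$ and transmit exact integers.

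Since $k\le d$, each integer has $O(p\log2d)$ bits. There are $O(p^2)$ rounds, $O(p)$ directions per round and $O(p)$ exchanges per direction. The cost per processor is $O(kp^5\log2d)=O(k\log^62d)$. ∎
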